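# When Token Order Defeats Mamba's Gate: A Cubic Threshold for Learning Majority Votes

Claude

*Autonomous unpublished manuscript*

## Abstract

Shandirasegaran et al. (2026) study gradient descent (GD) for a one-layer Mamba on majority-voting data. They state a guarantee of zero population risk whenever the fraction $\alpha_r$ of class-relevant tokens exceeds the fraction $\alpha_c$ of confusion tokens, but their proof treats only one token order. We determine, to within a factor of two, how far this guarantee extends when the order is arbitrary and $\alpha_r$ is small. We work with noise-free tokens, small initialization and step size, and enough neurons and samples. If $\alpha_c\le(1-\delta)\alpha_r^3\log^2(1/\alpha_r)$, GD reaches zero risk under every distribution of orders. If $\alpha_c\ge(2+\delta)\alpha_r^3\log^2(1/\alpha_r)$, we construct a distribution on eleven orders under which GD closes the gate on the class-relevant features. It then keeps classification error $\Omega(\alpha_c/\alpha_r)$ forever, although zero risk is attainable. We also show that early stopping protects against every order above a two-thirds majority, and can fail below it.

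## 1 Introduction

Selective state space models such as Mamba (Gu & Dao, 2023) replace attention by a recurrence with an input-dependent gate. Understanding these models requires knowing what training does to that gate.

Shandirasegaran et al. (2026) address this question for a simplified Mamba block followed by a two-layer network. On majority-voting data, they conclude that the gate aligns with the class-relevant features, and that GD reaches zero risk at a rate governed by $\alpha_r-\alpha_c$. This parallels the Transformer analysis of Li et al. (2023).

A majority vote does not depend on token order, but a recurrence does. Theorem 1 of Shandirasegaran et al. places no condition on the order. Its proof, in their Appendices B and D, puts the class-relevant tokens in one block and the confusion tokens in the next. This leaves two questions:

- *For which $(\alpha_r,\alpha_c)$ does GD learn the vote under every token order?*
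- *When it fails, can more iterations, samples or neurons repair the failure?*

**Contributions of this paper.** We answer both questions for the same architecture, loss and algorithm, when $\alpha_r$ is small.

**First,** we prove a guarantee that holds for every distribution of orders, provided $\alpha_c\le(1-\delta)\alpha_r^3\log^2(1/\alpha_r)$.

**Second,** we show that $1-\delta$ cannot be replaced by $2+\delta$. Above that level, GD from random initialization can be led to a spurious local minimum, near which it stays at all later steps. In particular, no fixed ratio $\alpha_r/\alpha_c$ guarantees success, however large it is.

**Third,** we identify $\alpha_r=2\alpha_c$ as the exact ratio at which early stopping ceases to be a remedy. Close to a tie, the permanent error can be close to one.

### 1.1 Related Work

**Feature learning on majority-voting data.** The data model comes from Li et al. (2023). The closest work is Shandirasegaran et al. (2026), from which we take the model and the use of lucky neurons. We know of no earlier lower bound for their majority-voting setting, and of no proof that covers all orders.

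**Obstacles to training state space models.** Slutzky et al. (2024) show that correctly labeled examples can spoil the implicit bias of a non-selective model, although gradient flow still attains zero training loss. Tong et al. (2026) show that a strongly decaying initial gate causes a memorization plateau, which has a finite escape time in their reduced dynamics. In our example, training itself creates the bad gate, the training loss stays positive, and there is no escape. Xodarev (2026) studies minimax lower bounds for selective models, which concern estimation rather than optimization.

**Spurious minima and nonsmooth optimization.** Du et al. (2018) prove convergence to a spurious minimum with constant probability for a convolutional network. Laurent and von Brecht (2018) show that the non-flat local minima of hinge-loss ReLU networks lie on kinks, as ours do. Our stability argument adapts the analysis of sharp weakly convex functions by Davis et al. (2018). Our termination argument follows the perceptron proof of Novikoff (1962).

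## 2 Preliminaries

**Mamba.** Let $x_1,\dots,x_L\in\mathbb R^d$ be the tokens, let $\sigma$ be the sigmoid, and set $g_j=\sigma(w_\Delta^\top x_j)$. As in Shandirasegaran et al. (2026), the projections $W_B,W_C$ are frozen at the identity. The block outputs

$$y_l=\sum_{j\le l}g_j\prod_{i=j+1}^{l}(1-g_i)\,(x_j^\top x_l)\,x_j .$$

**Scores.** Let $o_+,o_-,o_3,\dots,o_d$ be orthonormal patterns, with $d\ge3$, and let $x_l=o_{a_l}$. Then $y_l=h_lx_l$ for a *score* $h_l\in[g_l,1]$.

The score has a probabilistic meaning. Let each position $j$ independently *write* with probability $g_j$. Then $h_l$ is the probability that the last writer at or before $l$ exists and carries pattern $a_l$. An isolated token scores about $g_l$, and a token deep inside a block of copies of itself scores about 1.

## 3 Problem Formulation

Let $\phi$ be the ReLU, $W_{ia}=W_{O(i,\cdot)}o_a$ and $w_a=w_\Delta^\top o_a$. The network output is

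$$F(X)=\frac1L\sum_{l=1}^L\sum_{i=1}^m v_i\,\phi(W_{O(i,\cdot)}y_l)=\frac1L\sum_{l=1}^L c_{a_l}h_l,\qquad c_a:=\sum_{i=1}^m v_i\phi(W_{ia}).$$

Thus $F$ depends on the weights only through $\theta=((c_a)_a,(w_a)_a)$.

**Model Training.** The weights $v_i=\pm1/\sqrt m$ have independent uniform signs and stay fixed. The entries of $W_O$ start as independent $\mathcal N(0,\xi^2)$ variables, and $w_\Delta$ starts at $0$. Full-batch GD with constant step $\eta$ trains $W_O$ and $w_\Delta$ on the hinge loss of $N$ i.i.d. samples from a distribution $\mathcal D$. Derivatives at kinks are taken to be zero.

We call a run **$\omega$-regular** if the following hold:

1. $\eta\le\omega$, and $|W^{(0)}_{ia}|\le\omega/\sqrt m$ for all $i,a$.
2. For each $a\in\{+,-\}$ and each sign, the fraction of neurons with $W_{ia}^{(0)}>0$ and with $v_i$ of that sign is within $\omega$ of $1/4$.
3. The empirical distribution is within $\omega$ of $\mathcal D$ in total variation.

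Our distributions have finite support. Hence, for fixed $\omega$ and $\eta\le\omega$, a run is regular with probability tending to one as $m,N\to\infty$ and $\xi\sqrt{m\log m}\to0$.

**Generalization.** At step $t$, the population risk is $f_t=\mathbb E_{\mathcal D}(1-zF(X))_+$ and the error is $\mathrm{err}_t=\Pr_{\mathcal D}[zF(X)\le0]$.

## 4 Theoretical Results

| Symbol | Meaning |
|---|---|
| $\alpha_r>\alpha_c$ | Fractions of class-relevant and confusion tokens |
| $\gamma=\alpha_r-\alpha_c$, $\ \rho=\alpha_c/\alpha_r$ | Vote gap and vote ratio |
| $R=\alpha_c/\alpha_r^3$, $\ \Lambda=\log(1/\alpha_r)$ | Quantities that set the threshold (natural logarithm) |

### 4.1 Key Takeaways

**(T1). The gate can learn to suppress the relevant features.** Suppose that in most samples the majority is clustered and the minority is dispersed. Closing the gate on $o_\pm$ then hurts the minority more, so GD closes it. Samples with a dispersed majority become misclassified as a result.

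**(T2). The threshold is cubic.** While the readout grows to size $1/\alpha_r$, the gate logit can fall by about $\sqrt R$. A minority can win only once the logit is near $-\log(1/\rho)$ or lower. Comparing these two quantities gives $R\asymp\Lambda^2$.

**(T3). The failure is permanent.** The misclassified samples keep a nonzero gradient, but samples at the kink of the hinge cancel it. The resulting minimum is sharp, so it survives sampling error, asymmetric initialization and a constant step size.

### 4.2 Data Model

An *order* is a word $\pi\in\{\mathrm r,\mathrm c,3,\dots,d\}^L$ with exactly $\alpha_rL$ letters $\mathrm r$ and $\alpha_cL$ letters $\mathrm c$. We only consider lengths for which these counts are integers. An *order law* is any distribution on orders.

To draw a sample, choose a uniform label $z\in\{+1,-1\}$ and an independent order $\pi$. Replace $\mathrm r$ by $o_z$, $\mathrm c$ by $o_{-z}$, and each $j\ge3$ by the filler $o_j$. This is the majority-voting model of Shandirasegaran et al. (2026) at noise level $\tau=0$, which their theorem allows. We call the tokens $o_\pm$ *votes*.

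### 4.3 Formal Theoretical Results

Call $\theta$ *symmetric* if $c_\pm=\pm c$, $w_\pm=u$, and $c_j=0$ for all $j\ge3$. Write $\nu=(w_3,\dots,w_d)$, $g=\sigma(u)$ and $r=1-g$. At a symmetric point, $zF(X)=c\,\mu_\pi(u,\nu)$, where

$$\mu_\pi=\frac1L\Big(\sum_{l:\pi_l=\mathrm r}h_l-\sum_{l:\pi_l=\mathrm c}h_l\Big).$$

#### 4.3.1 Results below the Threshold

The first lemma limits what any order can do to the gate.

**Lemma 4.1 (Bounds for every order).** *For all $\pi$, $u$ and $\nu$,*

$$g\alpha_r-\alpha_c\le\mu_\pi\le\alpha_r,\qquad \partial_u\mu_\pi\ge g(\alpha_r-\mu_\pi)-\alpha_c .$$

In particular, any $g>\rho$ together with a large $c$ gives zero risk on all orders at once. Every task in this paper is therefore realizable.

**Theorem 1 (Generalization under every order).** *For every $\delta\in(0,1)$ there is $\alpha_0>0$ with the following property. Suppose that $\alpha_r\le\alpha_0$ and*

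$$\alpha_c\le(1-\delta)\,\alpha_r^3\log^2(1/\alpha_r).$$

*Fix any $L$, $d$, order law and $\varepsilon\in(0,1)$. Then, for small enough $\omega$, every $\omega$-regular run stops after finitely many steps with zero population risk. Moreover, $f_T\le\varepsilon$ for some $T\le Ce^{5\sqrt R}/(\eta\alpha_r^2\varepsilon)$, where $C$ is an absolute constant.*

**Remark 1.** For $R=O(1)$, the iteration count has the $\gamma^{-2}$ scaling stated by Shandirasegaran et al., now under every order law.

#### 4.3.2 Results above the Threshold

**Theorem 2 (Permanent failure).** *For every $\delta\in(0,1)$ there are $\alpha_0,\epsilon_0>0$ with the following property. Suppose that $\alpha_r\le\alpha_0$ and*

$$(2+\delta)\,\alpha_r^3\log^2(1/\alpha_r)\le\alpha_c<\alpha_r .$$

*Then there are $L_0,s_0,\omega>0$ such that, for all $L\ge L_0$ and $d\ge3$, some law on at most eleven orders makes every $\omega$-regular run satisfy*

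$$f_t\ge\epsilon_0\rho\quad\text{for all }t\ge0,$$

$$\mathrm{err}_t\ge\epsilon_0\rho\quad\text{and}\quad\sigma(w_\pm^{(t)})\le\rho/2\quad\text{for all }t\ge s_0/\eta .$$

**Remark 2.** Theorem 1 and the gate-alignment Lemma 4.1 of Shandirasegaran et al. (2026) are therefore false if read as covering all orders. Enlarging their bounds on the width, sample size or iteration count does not restore them. We make no claim against the block order treated in their proof. For scale, a classifier that reads one random vote has error $\rho/(1+\rho)$.

**Remark 3.** For $\rho<1/2$, the failure is caused by training the gate. If $w_\Delta$ is frozen at zero, then $\mu_\pi\ge\alpha_r/2-\alpha_c>0$ for all $\pi$. Steps (S3) and (S4) of Appendix B then give zero risk under every order law.

**Theorem 3 (Early stopping needs a two-thirds majority).**

*(a) Let $\rho<1/2$. For every order law there are $s_0,\omega>0$ such that every $\omega$-regular run has $\mathrm{err}_t=0$ at $t=\lfloor s_0/\eta\rfloor$.*

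*(b) Fix $\rho\in(1/2,1)$ and $0<\epsilon<2\rho-1$, and let $\alpha_r$ be small enough. For each large $L$ there is a law on at most eleven orders with the following property. For every $s_0>0$, if $L$ is large enough and $\omega$ is small enough, every $\omega$-regular run satisfies*

$$\mathrm{err}_t\ge\epsilon\quad\text{and}\quad c_+^{(t)}<0<c_-^{(t)}\qquad\text{for all }t\ge s_0/\eta .$$

**Remark 4.** In part (b), the network counts each vote for the wrong class. By part (a), the runs of Theorem 2 with $\rho<1/2$ first classify perfectly and then lose that ability for good.

### 4.4 Technical Novelty and Challenges

**Differences with Existing Works.** Feature-learning proofs typically show that each weight moves steadily in a useful direction. Under arbitrary orders the gate has no such direction, so we bound its total displacement by an energy argument. The counterexample nearly attains this bound by spreading the minority over blocks of logarithmically many lengths. This keeps the force on the gate almost constant while it closes.

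**Technical Challenges.** We must show both that GD reaches the spurious minimum and that it cannot escape by breaking symmetry. Until some sample reaches margin one, the trajectory depends only on the average composition of the sequences. We therefore fix this average first and compute the trajectory. We then split the average into individual orders so that a chosen point of the trajectory becomes a sharp minimum.

## 5 Conclusion

For small $\alpha_r$, GD trains this Mamba block to compute a majority vote under every order up to the threshold $\alpha_c\asymp\alpha_r^3\log^2(1/\alpha_r)$. Beyond it, token order alone can cause permanent failure.

Several limitations remain. The constant in the threshold is located only between 1 and 2, and it refers to mean pooling with a common step size for all weights. We do not quantify $\omega$, so we give no explicit sample size or width. Token noise and trainable $W_B,W_C$ are not covered, and we report no experiments.

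## Appendix A. Notations and Proof Sketch

### A.1 Notations

Index the examples by $j=(\pi,z)$. Let $p_j$ be their probabilities, $\hat p_j$ their empirical frequencies, and $\hat M_j(\theta)=zF(X)$ their margins. An example is *active* if its margin is below 1.

We compare $\hat M_j$ with smooth reference margins $M_j$. In Appendix B, $M_j=\hat M_j$. In Appendix C, $M_j$ is the limit of $\hat M_j$ as $L\to\infty$, in $C^1$ on compact sets. The symbol $o(1)$ refers to $\omega\to0$, and in Appendix C also to $L\to\infty$. It is uniform over regular runs. Put

$$\bar f=\sum_jp_j(1-M_j)_+,\quad \Gamma=\sum_jp_j\mathbf 1[M_j<1]\nabla M_j,\quad \hat\Gamma=\sum_j\hat p_j\mathbf 1[\hat M_j<1]\nabla\hat M_j .$$

The GD update is exactly

$$W_{ia}\leftarrow W_{ia}+\eta v_i\mathbf 1[W_{ia}>0]\,\hat\Gamma_{c_a},\qquad w_a\leftarrow w_a+\eta\hat\Gamma_{w_a}.\tag{1}$$

A coordinate with $W_{ia}\le0$ is *dead* and never moves again. Let $E_t=\sum_{a\ge3}\sum_i\phi(W_{ia}^{(t)})^2$. Cauchy–Schwarz and (1) give

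$$\sum_{a\ge3}c_a^2\le E_t,\qquad E_{t+1}\le E_t+\sum_{a\ge3}\big(2\eta c_a\hat\Gamma_{c_a}+\eta^2\hat\Gamma_{c_a}^2\big).\tag{2}$$

The *reference iteration* $\bar\theta_t$ starts at $0$ and adds $\eta\Gamma(\bar\theta_t)$ at each step, with the $c_\pm$ components multiplied by $1/4$. By the symmetry between the labels it stays symmetric. With $I_\pi=\mathbf 1[c\mu_\pi<1]$, its increments are

$$\Delta c=\tfrac\eta8\,\mathbb E[I_\pi\mu_\pi],\qquad\Delta u=\tfrac{\eta c}2\,\mathbb E[I_\pi\partial_u\mu_\pi],\qquad\Delta\nu=\eta c\,\mathbb E[I_\pi\nabla_\nu\mu_\pi].\tag{3}$$

Let $\bar\mu=\mathbb E\mu_\pi$. While all examples are active, (3) is Euler's scheme for the *flow*

$$\dot c=\bar\mu/8,\qquad\dot u=\tfrac c2\,\partial_u\bar\mu,\qquad\dot\nu=c\,\nabla_\nu\bar\mu,\tag{4}$$

in the time $s=\eta t$. Along the flow, $\dot{\bar\mu}=c\big(\tfrac12(\partial_u\bar\mu)^2+|\nabla_\nu\bar\mu|^2\big)$. So if $\bar\mu(0,0)\ne0$, then $c$ has the sign of $\bar\mu(0,0)$ for $s>0$, and both $|c|$ and $|\bar\mu|$ are nondecreasing.

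### A.2 Proof Sketch

The next two lemmas reduce GD to (3) on bounded time intervals. Appendix B shows that (3) keeps $g$ well above $\rho$ below the threshold. Appendix C steers (4) to a point where part of the data is misclassified, and turns that point into a trap. All lemmas are proved in Appendix D.

**Lemma A.1.** *For $\theta,\theta'$ in a fixed compact set,*

$$\langle\hat\Gamma(\theta),\theta-\theta'\rangle\le\bar f(\theta')-\bar f(\theta)+O(|\theta-\theta'|^2)+o(1).$$

*The same inequality holds for $\Gamma$.*

**Lemma A.2 (Tracking).** *Let $\bar\mu(0,0)\ne0$ and fix $s_1>0$. Suppose that for all small $\eta$, the reference iterates with $\eta t\le s_1$ lie in a fixed compact set, and that $\operatorname{sign}(\bar\mu(0,0))\,\bar c_t$ is nondecreasing on that range. Then $\theta_t-\bar\theta_t=o(1)$ and $E_t=o(1)$ for $\eta t\le s_1$.*

*From step $\lfloor s_1/\eta\rfloor$ on, for as long as $\theta_t$ stays in a fixed compact set on which $c_+c_-\neq0$, we have*

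$$c_\pm^{(t+1)}=c_\pm^{(t)}+\eta\kappa_\pm\hat\Gamma_{c_\pm},\tag{5}$$

*where $\kappa_\pm=1/4+o(1)$ do not depend on $t$.*

## Appendix B. Below the Threshold

### B.1 Proof of Theorem 1

Set $U=2\sqrt{R/(1-2\rho)}$, $g_0=\sigma(-U-2)$ and $\zeta=\rho/g_0$. For small $\alpha_r$ we have $U\le(2-\delta/2)\Lambda$. Since $\rho=R\alpha_r^2$ and $g_0\ge e^{-U-2}/2$, this gives $\zeta\le2e^2\Lambda^2\alpha_r^{\delta/2}$. We may therefore assume that

$$\zeta\le1/2,\qquad32\zeta R\le1/2,\qquad 2U\le5\sqrt R.$$

**(S1) The phase $c<1/\alpha_r$.** All examples are active in this phase, because $\mu_\pi\le\alpha_r$. Consider the flow (4). Since $\bar\mu(0,0)\ge\alpha_r/2-\alpha_c>0$, the variable $c$ crosses $1/\alpha_r$ in finite time and with positive speed.

Suppose that $u(s)<0$ at some time $s$ up to this crossing. Let $s'$ be the last earlier time with $u=0$. There are times arbitrarily soon after $s'$ with $\dot u<0$, so $\partial_u\bar\mu\le0$ at $s'$. Lemma 4.1 with $g=1/2$ gives $\bar\mu\ge\alpha_r-2\alpha_c$ at $s'$, and hence on all of $[s',s]$.

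By (4), $\dot u^2\le\frac c2\dot{\bar\mu}$ and $ds=8\,dc/\bar\mu$. Cauchy–Schwarz now yields

$$u(s)^2\le\int_{s'}^s\frac c2\cdot\int_{s'}^s\dot{\bar\mu}\le\frac{2}{\alpha_r^2(\alpha_r-2\alpha_c)}\cdot2\alpha_c=U^2.$$

Euler's scheme converges uniformly on bounded intervals. So for small $\eta$, the iteration (3) has $u\ge-U-1$ up to and including the first step with $c\ge1/\alpha_r$.

**(S2) The phase $c\ge1/\alpha_r$.** We show by induction that $g\ge g_0$ at every step of (3). While this holds, every order has $\mu_\pi\ge\mu_0:=g_0\alpha_r/2$, so $c$ is nondecreasing.

Let $\mathsf d_t$ be the probability of the active orders with $\partial_u\mu_\pi<0$. By Lemma 4.1, such orders satisfy $\mu_\pi>(1-\zeta)\alpha_r$ and $\partial_u\mu_\pi\ge-\alpha_c$. Since they are active, $\mathsf d_t>0$ requires $c\le(1+2\zeta)/\alpha_r\le2/\alpha_r$.

Each step raises $c$ by at least $\eta\mathsf d_t\alpha_r/16$. Summing over this phase gives

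$$\sum_t\eta\mathsf d_t\le32\zeta/\alpha_r^2+\eta .$$

Each step lowers $u$ by at most $\eta\rho\mathsf d_t$. The total decrease is thus at most $32\zeta R+\eta\le1$. Hence $u\ge-U-2$, which closes the induction.

**(S3) The iteration count.** Let $\mathsf a_t$ be the probability of all active orders. Each step raises $c$ by at least $\eta\mathsf a_t\mu_0/8$, and no order is active once $c\ge1/\mu_0$. Therefore $\sum_t\eta\mathsf a_t\le8/\mu_0^2+\eta$.

All margins are nonnegative, so $\bar f(\bar\theta_t)\le\mathsf a_t$. Hence $\bar f\le\varepsilon/2$ at some step of order $1/(\eta\mu_0^2\varepsilon)$, and $\mu_0^{-2}=O(e^{5\sqrt R}\alpha_r^{-2})$.

A nonzero $\mathsf a_t$ is at least the smallest positive probability of an order. So (3) stops at a point of zero risk by a time $s_1$ that does not depend on $\eta$. Its increments are $O(\eta)$, so Lemma A.2 applies on every bounded time interval. This proves the bound on $T$.

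**(S4) Exact termination.** Let $\theta^\circ$ be the final reference point with $c$ multiplied by $1+\lambda$, for a small fixed $\lambda>0$. All margins at $\theta^\circ$ are at least $1+\lambda$. Define

$$V_t=\sum_\pm\frac{(c_\pm-c_\pm^\circ)^2}{\kappa_\pm}+E_t+|w-w^\circ|^2\ \ge\ |\theta_t-\theta^\circ|^2.$$

At time $s_1$, Lemma A.2 gives $V_t\le C\lambda^2$ for small $\omega$, with $C$ independent of $\lambda$ and $\eta$. While this bound holds, Taylor's theorem shows that each active example satisfies

$$\langle\nabla M_j(\theta_t),\theta^\circ-\theta_t\rangle\ge\lambda-O(\lambda^2)\ge\lambda/2 .$$

Let $\hat{\mathsf a}_t$ be the active fraction of the sample. By (1), (2) and (5),

$$V_{t+1}\le V_t-\eta\lambda\hat{\mathsf a}_t+O(\eta^2\hat{\mathsf a}_t^2)\le V_t-\eta\lambda\hat{\mathsf a}_t/2.$$

So the bound on $V_t$ persists, and $\hat{\mathsf a}_t=0$ after finitely many steps. For small $\omega$, every point of the support occurs in the sample. The population risk is then zero. ∎

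### B.2 Proof of Theorem 3(a)

By Lemma 4.1, $\mu_\pi(0,0)\ge\alpha_r/2-\alpha_c>0$ for all $\pi$. For small $s_0>0$, all examples stay active along (4) up to time $s_0$, and all margins $c\mu_\pi$ are positive at $s_0$. Convergence of Euler's scheme and Lemma A.2 transfer this to the run. ∎

## Appendix C. Above the Threshold

### C.1 Useful Lemmas

We use only the filler $o_3$. The other filler coordinates never move and do not affect $F$, so we may take $d=3$. Let $q=1-\sigma(\nu)$ and $k=\lfloor1/(2\alpha_r)\rfloor-1$.

**Motifs.** Write $1$ for a vote and $0$ for a filler. Our motifs are the words

$$P_\infty=1,\qquad P_b=1^b0^k,\qquad Q_b=1^b01^b0^k .$$

Let $h_P(u,\nu)$ be the mean score of the votes in the two-sided periodic repetition of $P$, when all votes carry the same pattern. The *jet* of $P$ is $J_P=(h_P,\partial_uh_P,\partial_\nu h_P)$.

**Designs.** A *design* $D=(D^{\rm r},D^{\rm c})$ is a pair of finitely supported nonnegative weightings of motifs, with totals $\alpha_r$ and $\alpha_c$. We write $[P]$ for unit weight on $P$, and $\mathbf 1_b=[P_\infty]+[P_1]+[P_b]+[Q_b]$. Define

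$$J(D)=\sum_P(D^{\rm r}_P-D^{\rm c}_P)J_P=(\mu_D,\partial_u\mu_D,\partial_\nu\mu_D).$$

To turn $D$ into an order, lay down for each $P$ a run of repetitions of $P$ containing $D_P^{\rm r}L$ class-relevant tokens, rounded down to whole periods. Do the same for the confusion tokens. Then append the $O(1)$ leftover votes and all remaining fillers. Everything fits, because a motif uses at most $k+1$ positions per vote.

**Lemma C.1 (Long sequences).** *Let $c'_\pm=c_\pm+c_3e^{w_\pm-\nu}$. As $L\to\infty$, the output on design $D$ with label $z$ converges, in $C^1$ on compact sets, to*

$$\begin{aligned}F_D^z={}&c'_z\sum_PD_P^{\rm r}h_P(w_z,\nu)+c'_{-z}\sum_PD^{\rm c}_Ph_P(w_{-z},\nu)\\&+c_3\big[1-\alpha_r(1+e^{w_z-\nu})-\alpha_c(1+e^{w_{-z}-\nu})\big].\end{aligned}\tag{6}$$

The reference margins are $zF_D^z$. They are affine in $D$ and equal $c\mu_D$ at symmetric points.

**Lemma C.2 (Jets).** *Let $\tilde J_P$ denote the jets of*

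$$\tilde h_{P_\infty}=1,\qquad\tilde h_{P_b}=1-\frac1b\sum_{i=1}^br^i,\qquad\tilde h_{Q_b}=\tilde h_{P_b}+\frac{q(1-r^b)}{2b}\sum_{i=1}^br^i .$$

*(a) For all motifs, all $u$ and $|\nu|\le1$, we have $|J_P|\le C$ and $|J_P-\tilde J_P|\le Ce^{-k/4}$, with $C$ absolute.*

*(b) For $b\ge2$, the vectors $\tilde J_P-\tilde J_{P_\infty}$ with $P\in\{P_1,P_b,Q_b\}$ have nonzero determinant. If $g=1/b$ and $|\nu|\le1$, its modulus is at least a positive absolute constant.*

**Lemma C.3 (Trapping).** *Let $\alpha_r\le1/20$ and $\epsilon\in(0,1)$. Let $A,B$ be designs, put $D=(1-\epsilon)A+\epsilon B$, and assume $\mu_D(0,0)\ne0$. Let $\theta(s)$ be the flow (4) with $\bar\mu=\mu_D$. Suppose that some $s^*>0$ satisfies:*

- *(H1) At $s^*$, we have $c\mu_A=1$, $u-\nu\le2$, and $J(B)=-\lambda J(D)$ for some $\lambda>0$.*
- *(H2) Both $A^{\rm r}$ and $A^{\rm c}$ are positive on four motifs whose jets at $s^*$ are affinely independent.*
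- *(H3) On $[0,s^*]$, we have $\frac d{ds}(c\mu_A)>0$ and $c\mu_B<1$.*

*Then there are ten designs with mean $A$ such that the following holds. If each has probability $(1-\epsilon)/10$ and $B$ has probability $\epsilon$, regular runs satisfy*

$$\sup_{t\ge0}\big|\theta_t-\theta(\min\{\eta t,s^*\})\big|=o(1).$$

To check (H3), we use the following consequence of (4), valid for any design $X$:

$$\frac d{ds}(c\mu_X)=\tfrac18\mu_D\mu_X+c^2\big(\tfrac12\partial_u\mu_D\,\partial_u\mu_X+\partial_\nu\mu_D\,\partial_\nu\mu_X\big).\tag{7}$$

### C.2 Proof of Theorem 2

Choose $\vartheta\in(0,1/8)$ such that

$$\frac2{(2+\delta)(1-2\vartheta)(1-4\vartheta)}<(1-\vartheta)^2.\tag{8}$$

Let $b=\lceil K/\rho\rceil$ for a large absolute constant $K\ge3$, and let $n=\lceil b/\vartheta\rceil$. Since $\rho\ge\alpha_r^2$, both $\log b$ and $\log(n+1)$ are at most $2\Lambda+O_\vartheta(1)$. Throughout, $\alpha_r$ is small, so that $e^{-k/4}$ is below any fixed power of $\alpha_r$.

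**(S1) A nearly constant force on the gate.** Define

$$Z=\sum_{j=1}^n\frac1{j+1}\le\log(n+1),\qquad \mathsf G=\frac1Z\sum_{j=1}^n\frac{[P_j]}{j+1},\qquad H=\frac1Z\sum_{j=1}^n\frac{h_{P_j}}{j+1}.$$

Let $\tilde H$ be the same sum with $\tilde h$ in place of $h$. Then

$$Z\,\partial_u\tilde H=g\sum_{i=1}^nir^i\sum_{j=i}^n\frac1{j(j+1)}\ge g\sum_{i\ge1}r^i\Big(1-\frac i{n+1}\Big)=r\Big(1-\frac1{g(n+1)}\Big).$$

By Lemma C.2(a), for $1/b\le g\le1/2$ and $|\nu|\le1$ we obtain

$$\partial_uH\ge(1-2\vartheta)\,r/Z,\qquad|\partial_\nu H|\le Ce^{-k/4}.$$

Consider the curve $du/d\chi=-\frac12\partial_uH$, $d\nu/d\chi=-\partial_\nu H$, started at $(0,0)$. Since $1/r=1+e^u$, it reaches $g=1/b$ at a time

$$\chi^*\le\frac{2Z}{1-2\vartheta}\int_{-\log(b-1)}^0(1+e^u)\,du\le\frac{2\log(n+1)\,(1+\log b)}{1-2\vartheta}.\tag{9}$$

On the way, $|\nu|\le C\chi^*e^{-k/4}<1$, so the estimates stay valid.

**(S2) The average design.** For $0<\beta\le1-4\vartheta$, put

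$$D^{\rm r}=\vartheta\alpha_c\mathbf 1_b+(\alpha_r-4\vartheta\alpha_c)[P_\infty],\qquad D^{\rm c}=\alpha_c\big(\vartheta\mathbf 1_b+\beta\mathsf G+(1-4\vartheta-\beta)[P_\infty]\big).$$

The $\mathbf 1_b$ terms cancel in $\mu_D$, leaving

$$\mu_D=\gamma+\beta\alpha_c(1-H)\in[\gamma,\alpha_r].$$

Under the time change $d\chi=c\beta\alpha_c\,ds$, the gates of the flow (4) follow the curve of (S1), whatever the value of $\beta$. The readout satisfies

$$c^2=\frac1{4\beta\alpha_c}\int_0^\chi\mu_D\,d\chi'.\tag{10}$$

Let $s^*$ be the time at which $\chi=\chi^*$, and let $\Phi(\beta)$ be the value of $c\mu_D$ at $s^*$. By (10), $\Phi$ is continuous and tends to infinity as $\beta\to0$. By (8), (9) and $R\ge(2+\delta)\Lambda^2$,

$$\Phi(1-4\vartheta)^2\le\frac{\chi^*}{4(1-4\vartheta)R}\le(1-\vartheta)^2 .$$

Let $\epsilon_1\in(0,\vartheta)$ be a constant depending only on $\vartheta$, to be fixed in (S4). By the intermediate value theorem, we can choose $\beta$ so that $\Phi=1-\epsilon_1\rho$.

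**(S3) The misclassified design.** In this step all jets are evaluated at $s^*$. There $\tilde J_{P_1}=(g,gr,0)$, so $|J_{P_1}|\le2/b$. Choose $\lambda\in(0,1]$ with $\lambda|J(D)|\le\gamma/b$.

By Lemma C.2, there are signed weights $e_P$ on $P_\infty,P_1,P_b,Q_b$ with

$$\sum_Pe_P=0,\qquad\sum_Pe_PJ_P=-J_{P_1}-\frac\lambda\gamma J(D),\qquad\|e\|_1\le\frac Cb .$$

Here $C$ is absolute, and we take $K$ large enough that $\|e\|_1\le\rho/8$. Define

$$B^{\rm c}=\tfrac14\alpha_c\mathbf 1_b,\qquad B^{\rm r}=B^{\rm c}+\gamma([P_1]+e).$$

Since $\gamma\|e\|_1\le\alpha_c/8$, this is a design. By construction $J(B)=-\lambda J(D)$.

Let $\epsilon=\epsilon_1\rho/(1+\lambda\Phi)$, which lies in $[\epsilon_1\rho/2,\epsilon_1\rho]$, and let $A=(D-\epsilon B)/(1-\epsilon)$. The entries of $\epsilon B$ are at most $\epsilon_1\alpha_c<\vartheta\alpha_c$. So $A$ is a design that satisfies (H2). At $s^*$,

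$$(1-\epsilon)c\mu_A=\Phi(1+\epsilon\lambda)=1-\epsilon .$$

Since also $u\le0$ and $|\nu|\le1$, condition (H1) holds.

**(S4) No margin reaches one early.** Along the flow, $\mu_B=\gamma(h_{P_1}+\sum_Pe_Ph_P)$ and $g\le1/2$. Hence $|\mu_B|\le\frac34\gamma\le\frac34\mu_D$ and $|\nabla\mu_B|\le C\mu_D$. In particular, $c\mu_B<1$.

We also have $|\nabla\mu_D|\le C\beta\alpha_c$. Since $\mu_D$ is nondecreasing, (10) gives $c^2\beta\alpha_c\le\chi^*\mu_D/4$. Substituting in (7),

$$\frac d{ds}(c\mu_D)\ge\frac{\mu_D^2}8,\qquad\Big|\frac d{ds}(c\mu_B)\Big|\le C(1+\chi^*)\mu_D^2 .$$

By (9), $\chi^*=O_\vartheta(\log^2(2/\rho))$, so $\rho(1+\chi^*)=O_\vartheta(1)$. We can therefore fix $\epsilon_1$ so that $C\epsilon(1+\chi^*)<1/8$. Then $\frac d{ds}(c\mu_A)>0$, which proves (H3).

**(S5) Conclusion.** Apply Lemma C.3. At every step, the mean margin is at most $\Phi+o(1)$. Therefore $f_t\ge\epsilon_1\rho-o(1)$ for all $t$.

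At $\theta(s^*)$, the design $B$ has margin $-\lambda\Phi<0$ under both labels, and $g=1/b\le\rho/3$. The theorem follows with $s_0=s^*$ and $\epsilon_0=\epsilon_1/2$. ∎

### C.3 Proof of Theorem 3(b)

Constants in this proof may depend on $\rho$ and $\epsilon$, but not on $\alpha_r$.

**(S1) The average design.** For a small constant $\vartheta>0$ and a large constant $b$, set

$$A_0^{\rm r}=\alpha_r\big(\vartheta\mathbf 1_b+(1-4\vartheta)[P_1]\big),\qquad A_0^{\rm c}=B_0^{\rm c}=\alpha_r\big(\vartheta\mathbf 1_b+(\rho-4\vartheta)[P_b]\big),$$

and $B_0^{\rm r}=B_0^{\rm c}+\gamma[P_\infty]$. For $D=(1-\epsilon)A_0+\epsilon B_0$ we get $\mu_D=\alpha_r\psi$, where

$$\psi=\epsilon(1-\rho)+(1-\epsilon)\big[(1-4\vartheta)h_{P_1}-(\rho-4\vartheta)h_{P_b}\big].$$

Let $\tilde\psi(u)$ be the same expression with $\tilde h$ in place of $h$. As $\vartheta\to0$ and $b\to\infty$, we have $\tilde\psi(0)\to(1+\epsilon)/2-\rho<0$.

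As a function of $g$, $\tilde\psi$ has positive second derivative. For large $b$, it is decreasing at $g=0$ and increasing at $g=1/2$. We can thus fix $\vartheta$ and $b$ so that $\tilde\psi(0)<0$ and $\tilde\psi$ has a unique minimizer $u_0<0$. Moreover, $\tilde\psi'(u)(u-u_0)\ge\Omega((u-u_0)^2)$ on $[u_0-1,1]$.

**(S2) The flow.** For small $\alpha_r$ we have $\psi(0,0)<0$, so $c<0$ for $s>0$. With $d\chi=\alpha_r|c|\,ds$, the flow becomes

$$\frac{du}{d\chi}=-\tfrac12\partial_u\psi,\qquad\frac{d\nu}{d\chi}=-\partial_\nu\psi,\qquad\frac{d(c^2)}{d\chi}=\frac{|\psi|}4=\Theta(1).$$

Let $s^*$ be the time at which $c(\mu_D-\epsilon\gamma)=1-\epsilon$. At that time $|c|=\Theta(1/\alpha_r)$ and $\chi=\Theta(\alpha_r^{-2})$.

On the box $[u_0-1,1]\times[-1,1]$, Lemma C.2 gives $\nabla\psi=(\tilde\psi',0)+O(e^{-k/4})$. So the flow stays in this box up to $s^*$, with

$$|\nu|=O(\chi e^{-k/4}),\qquad|u-u_0|\le|u_0|e^{-\Omega(\chi)}+O(e^{-k/4}).$$

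Consequently $|\nabla\psi|\le e^{-\Omega(1/\alpha_r)}$ at $s^*$.

**(S3) The trap.** By Lemma C.2, there are zero-sum weights $e$ on $P_\infty,P_1,P_b,Q_b$ such that $\sum_Pe_PJ_P=\gamma(0,\nabla\psi/\psi)$ at $s^*$. Their norm $\|e\|_1$ is exponentially small in $1/\alpha_r$.

Put $B=(B_0^{\rm r}+e,B_0^{\rm c})$ and $A=(D-\epsilon B)/(1-\epsilon)$. Both are designs, and (H2) holds. At $s^*$ we have $J(B)=(\gamma/\mu_D)J(D)$ with $\mu_D<0$, and $c\mu_A=1$. Together with the bounds from the box, this gives (H1).

Along the flow, $\mu_B=\gamma+O(\|e\|_1)$ and $|\nabla\mu_B|=O(\|e\|_1)$. By (7),

$$\frac d{ds}(c\mu_B)\le-\Omega(\alpha_r^2)+O(\|e\|_1/\alpha_r)<0 .$$

Since $c\mu_D$ has positive derivative, (H3) follows.

For $s\ge s_0$, both $c$ and $c\mu_B$ are negative and bounded away from zero at $\theta(\min\{s,s^*\})$. Lemma C.3 completes the proof. ∎

## Appendix D. Proofs of the Lemmas

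### D.1 Proof of Lemma 4.1

The first two inequalities follow from $g\le h_l\le1$ at every vote.

For the third, give each position $j$ its own logit $u_j$. Let $p^a_j$ be the probability that the last writer at or before $j$ carries pattern $a$. Conditioning on whether $j$ writes gives, for $j\le l$,

$$\frac{\partial h_l}{\partial u_j}=g_j(1-g_j)\Big(\prod_{i=j+1}^l(1-g_i)\Big)\big(\mathbf 1[a_j=a_l]-p_{j-1}^{a_l}\big).\tag{11}$$

If $\pi_j=\mathrm r$, every contribution to $\partial(L\mu_\pi)/\partial u_j$ is nonnegative, and the term $l=j$ equals $g(1-h_j)$.

If $\pi_j=\mathrm c$, the $i$-th vote after $j$ contributes at most $gr\cdot r^i$ in modulus, where $i=0$ is $j$ itself. The total is therefore at least $-r$.

Summing over all votes $j$,

$$\partial_u\mu_\pi\ge g\Big(\alpha_r-\frac1L\sum_{\pi_l=\mathrm r}h_l\Big)-r\alpha_c\ge g(\alpha_r-\mu_\pi-\alpha_c)-r\alpha_c .$$

The right side equals $g(\alpha_r-\mu_\pi)-\alpha_c$. ∎

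### D.2 Proof of Lemma A.1

For real $y,y'$ we have $\mathbf 1[y<1](y-y')\le(1-y')_+-(1-y)_+$. Take $y=\hat M_j(\theta)$ and $y'=\hat M_j(\theta')$. Smoothness of $M_j$ and $C^1$ convergence give

$$\langle\nabla\hat M_j(\theta),\theta-\theta'\rangle=y-y'+O(|\theta-\theta'|^2)+o(1).$$

Now sum over $j$ with weights $\hat p_j=p_j+o(1)$. The proof for $\Gamma$ is the same. ∎

### D.3 Proof of Lemma A.2

Assume $\bar\mu(0,0)>0$. The other case only exchanges the two signs of $v_i$.

Call neuron $i$ *lucky* for $o_\pm$ if $W^{(0)}_{i\pm}>0$ and $\pm v_i>0$. Let $\kappa_\pm$ be the fraction of such neurons, and let $S_\pm(t)=\eta\sum_{t'<t}\hat\Gamma_{c_\pm}(\theta_{t'})$.

Suppose that $\pm S_\pm\ge0$ at all steps up to $t$. By (1), each lucky coordinate then equals $W_{i\pm}^{(0)}+v_iS_\pm>0$. Every other neuron has $\phi(W_{i\pm})\le\omega/\sqrt m$, and its coordinate is dead once $|S_\pm|\ge\omega$. Therefore

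$$|c_\pm-\kappa_\pm S_\pm|\le\omega.\tag{12}$$

Call $t\le s_1/\eta$ *good* if this sign condition and $|\theta_{t'}-\bar\theta_{t'}|\le1$ hold for all $t'\le t$. Define

$$V_t=4\sum_\pm\big(S_\pm/4\mp\bar c_t\big)^2+E_t+|w^{(t)}-\bar w_t|^2 .$$

Then $V_0=o(1)$. At good steps, (2) and (12) give $|\theta_t-\bar\theta_t|^2\le V_t+o(1)$.

The filler readouts and their components of $\Gamma$ vanish at symmetric points. So at a good step,

$$V_{t+1}\le V_t+2\eta\big\langle\hat\Gamma(\theta_t)-\Gamma(\bar\theta_t),\,\theta_t-\bar\theta_t\big\rangle+\eta\,o(1)\le(1+O(\eta))V_t+\eta\,o(1).$$

The second inequality adds the two forms of Lemma A.1. By Grönwall's inequality, $V_{t+1}=o(1)$.

It remains to check the signs at step $t+1$. Fix a small $s'\in(0,s_1)$. If $\eta t\le s'$, both iterates are near the origin. There all examples are active, and both $\pm\hat\Gamma_{c_\pm}$ and $\pm\Gamma_{c_\pm}$ are at least $\bar\mu(0,0)/4$. If $\eta t>s'$, then $\bar c_{t+1}$ is at least a positive constant, so $V_{t+1}=o(1)$ forces the correct signs. Hence every step up to time $s_1$ is good.

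At time $s_1$, all unlucky coordinates $W_{i\pm}$ are dead. Afterwards, while $|c_\pm|$ is bounded below, so is $|S_\pm|$, by (12). A step of size $O(\eta)$ cannot change its sign. So the lucky coordinates stay positive, and (5) follows from (1). ∎

### D.4 Proof of Lemma C.1

On a compact set, all factors $1-g_i$ are at most some $\varrho<1$. Consider a position at depth $i$ in a run. Its score differs from the periodic value by a product of $i$ such factors times a difference of two probabilities. By (11), these probabilities have bounded derivatives. The discrepancy is thus $O(i\varrho^i)$ in $C^1$, which sums to $O(1)$ per run. For the same reason, the fillers of the final run score 1 up to a total error of $O(1)$.

It remains to compute the filler scores in a periodic word whose votes have logit $u$. Let $p_l$ be the probability that the last writer at or before $l$ is a vote. Then $p_l-p_{l-1}=e^u(1-h_l)$ at a vote, and $p_l-p_{l-1}=-e^\nu(1-h_l)$ at a filler. These increments sum to zero over a period. Hence the sum of $1-h_l$ over the fillers equals $e^{u-\nu}(1-h_P)$ per vote. Substituting in $F=\frac1L\sum_lc_{a_l}h_l$ gives (6). ∎

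### D.5 Proof of Lemma C.2

(a) The case $P_\infty$ is trivial. Otherwise, let $p$ be the probability that the last writer before a given period is a vote. A vote in this period has score $\tilde h+p\varpi$. Here $\tilde h$ is its score if the period stood alone, and $\varpi$ is the probability that no position of the period, up to and including this vote, writes. Averaging $\tilde h$ over the votes gives $\tilde h_P$.

Each $\tilde h$ and each $\varpi$ is a signed sum of at most four monomials $r^i$ or $qr^i$. These are bounded in $C^1$ by an absolute constant, because $|\partial_ur^i|=igr^i\le1$.

Periodicity gives $p=q^k(\tilde h+p\varpi)$, with $\tilde h$ and $\varpi$ taken at the last vote. So $p$ and its first derivatives are $O(kq^k)$. This is $O(e^{-k/4})$, because $q\le\sigma(1)<e^{-0.3}$.

(b) Only $\tilde h_{Q_b}$ depends on $\nu$. Expanding along that coordinate, the determinant has modulus

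$$\frac{gr}b\sum_{i=1}^b(i-1)r^i\ \cdot\ \frac{q(1-q)(1-r^b)}{2b}\sum_{i=1}^br^i>0 .$$

If $g=1/b$, then $r^i\ge1/4$ for $i\le b$, $r^b\le1/e$, and $\frac gb\sum_{i\le b}(i-1)\ge1/4$. This gives the absolute lower bound. ∎

### D.6 Proof of Lemma C.3

Write $\theta^*=\theta(s^*)$.

**(S1) The ten designs.** Consider pairs of zero-sum weightings of the four motifs in (H2). By affine independence, the map sending such a pair to its two weighted sums of jets is an isomorphism onto $\mathbb R^3\times\mathbb R^3$.

The pairs that leave $\mu_A$ unchanged at $\theta^*$ form a five-dimensional space. It corresponds to $\{(X,Y):X_1=Y_1\}$. Choose a basis $N_1,\dots,N_5$ of this space, and use the ten designs $A\pm N_i$.

If the $N_i$ are short enough, these designs are nonnegative, and by (H3) their margins increase strictly along the flow. All ten margins equal 1 at $s^*$. So every example is active before $s^*$.

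**(S2) Their gradients span $\mathbb R^6$.** Use the coordinates $(c'_+,c'_-,c_3,w_+,w_-,\nu)$ of Lemma C.1. Suppose that a direction $(a_+,a_-,a_3,d_+,d_-,d_3)$ is orthogonal at $\theta^*$ to the gradients of all ten designs under both labels.

Subtracting the equations for $A+N_i$ and $A-N_i$ in (6), with $z=+1$, gives

$$\langle(a_+,cd_+,cd_3),X\rangle+\langle(a_-,-cd_-,-cd_3),Y\rangle=0\quad\text{whenever }X_1=Y_1 .$$

Hence $d_+=d_-=d_3=0$ and $a_-=-a_+$. Averaging the equations instead, for $z=\pm1$, gives

$$\pm a_+\mu_A+a_3\big[1-(\alpha_r+\alpha_c)(1+e^{u-\nu})\big]=0 .$$

The bracket is positive, because $\alpha_r\le1/20$ and $u-\nu\le2$. Also $\mu_A\ne0$. So the direction is zero.

**(S3) The minimum is sharp.** At a symmetric point, the margin gradient of a design $X$, averaged over the two labels, is a linear function of $J(X)$. By (H1),

$$\epsilon J(B)=-\lambda_1(1-\epsilon)J(A),\qquad\lambda_1=\frac{\epsilon\lambda}{1+\epsilon\lambda}\in(0,1).$$

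Let $j$ range over the twenty examples of (S2), and put $x_j=\langle\nabla M_j(\theta^*),\Delta\rangle$. These examples have margin 1 at $\theta^*$, while $B$ is active in a neighborhood of $\theta^*$. Therefore

$$\bar f(\theta^*+\Delta)-\bar f(\theta^*)=\sum_jp_j\big[(-x_j)_++\lambda_1x_j\big]+O(|\Delta|^2).$$

Each bracket is at least $\min\{\lambda_1,1-\lambda_1\}|x_j|$. By (S2), the sum is $\Omega(|\Delta|)$. Lemma A.1 now gives a constant $\varsigma>0$ and a closed ball $\mathcal B$ around $\theta^*$, on which $c_+c_-\neq0$ and

$$\langle\hat\Gamma(\theta),\theta-\theta^*\rangle\le-\varsigma|\theta-\theta^*|+o(1).\tag{13}$$

**(S4) The run enters the ball.** Fix a small $\iota>0$. Up to time $s^*-\iota$, all margins along the flow are bounded away from 1. So for small $\eta$, the reference iteration is Euler's scheme for (4) on this interval.

By Lemma A.2, the run follows the flow up to that time with error $o(1)$. It is then within $O(\iota)+o(1)$ of $\theta^*$. Let $\delta_1=O(\iota)+o(1)$ be a common bound on this distance, on $\eta$, and on the error term in (13).

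**(S5) The run never leaves.** Inside $\mathcal B$, the update (5) holds. The filler readout needs separate care, because its neurons may die.

Let $n_t$ be the number of neurons with $W^{(t)}_{i3}>0$. By (1),

$$c_3^{(t+1)}=c_3^{(t)}+\eta\kappa_3(t)\hat\Gamma_{c_3}\qquad\text{for some }\kappa_3(t)\in[n_{t+1}/m,\;n_t/m].$$

In particular, $\kappa_3(t)$ is nonincreasing. Define

$$V_t=\sum_\pm\frac{(c_\pm-c_\pm^*)^2}{\kappa_\pm}+|w-w^*|^2,\qquad Y_t=c_3^2+\kappa_3(t)V_t .$$

While $\theta_t\in\mathcal B$, the monotonicity of $\kappa_3$ and (13) give

$$Y_{t+1}\le Y_t+2\eta\kappa_3(t)\big(-\varsigma|\theta_t-\theta^*|+O(\delta_1)\big).$$

So $Y$ can increase only when $|\theta_t-\theta^*|=O(\delta_1)$, and in that case $Y_{t+1}=O(\delta_1^2)$. Hence $c_3=O(\delta_1)$ up to and including the first exit from $\mathcal B$.

Using this bound to remove the $c_3$ component from (13), we get

$$V_{t+1}\le V_t+2\eta\big(-\varsigma|\theta_t-\theta^*|+O(\delta_1)\big).$$

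The same reasoning gives $V_t=O(\delta_1^2)$ up to and including the first exit. For small $\delta_1$ there is thus no exit, and $|\theta_t-\theta^*|=O(\iota)+o(1)$ at all later steps. Since $\iota$ was arbitrary, the lemma follows. ∎
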